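# Strong Consistency of Deviance Matrix Factorization at the Sharp Factor Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Deviance matrix factorization (DMF) fits a rank-$q$ linear predictor to an $n\times p$ data matrix, $n\ge p$, by minimizing a generalized linear model deviance, with no penalty and no bound on the factors. We determine how strong the factors must be for this estimator to be consistent. Let $\lambda_q$ be the smallest nonzero squared singular value of the true linear predictor and $\gamma$ its coherence. For any smooth convex deviance, under independence and moment conditions, we prove that if $\lambda_q/(\gamma n)\to\infty$ then the global minimizer eventually exists, is unique, and is consistent uniformly over the entries and in its factors. The condition is sharp: the logistic DMF can fail when $\lambda_q$ is a small constant multiple of $\gamma n$. The threshold is therefore of order $n$ for incoherent factors, and of order $n^{3/2}$ when the linear predictor is only assumed bounded.

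## 1 Introduction

The truncated singular value decomposition (SVD) summarizes a data matrix $X$ by a few factors in the least squares sense. For counts, proportions and positive measurements it is more natural to assume that $\eta=g(\mathbb E X)$ has low rank $q$, for a link $g$, and to replace squared error by a deviance. This is exponential family PCA [10]. Wang and Carvalho [18] developed it for general links, variance functions and entry weights under the name *deviance matrix factorization*.

Their main theoretical result, Theorem 4.1 of [18], asserts strong consistency of the fitted factors under four conditions:

- C1: the smallest nonzero eigenvalue $\lambda_q$ of $\eta^\top\eta$ diverges.
- C2: error sums with square-summable coefficients converge.
- C3: the inverse link is smooth and increasing.
- C4: the factors have bounded rows.

These are modeled on the regression theory of Chen, Hu and Ying [6]. With deterministic coefficients in C2, as in [6], they are not sufficient for a factorization. Take Gaussian data with $\eta_{ij}=\Lambda_i1\{j=1\}$ and $\Lambda_i\in[1,2]$. Then $\lambda_1\ge n$, yet $\eta_{11}$ affects the law of $X_{11}$ only, so no estimator recovers it. This paper finds the condition that should replace C1.

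### 1.1 Related Work: Generalized Factor Models

Likelihood theory for these models mostly concerns maximizers over a bounded parameter set. Chen, Li and Zhang [9] proved consistency in an average sense. Rates and limit laws for strong factors, $\lambda_q\asymp np$, are given in [7, 11, 17]. Chen and Li [8] proved entrywise consistency for constrained and refined estimators. Cui and Xu [12] analyzed gradient descent for general losses by adding a regularizer that makes the objective locally strongly convex. Weak factors are well understood for squared error loss [4, 13].

For nonlinear families, the closest result we know is that of Huang and Gu [14]. They obtain rowwise bounds for warm-started gradient descent in canonical exponential families. For a fully observed matrix with $p\asymp n$ and bounded condition number, their Assumption 3 requires

$$\lambda_q\gg\gamma^7\,n\,(\log n)^{5q+4},$$

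where $\gamma$ is the coherence. They also treat sparse sampling, very thin matrices and inference, which we do not.

These results do not settle the behavior of the DMF itself, for two reasons:

- The DMF is an unconstrained global minimizer. Most deviances grow only linearly in some direction, so a bounded or local analysis does not exclude better fits far from the truth.
- The known strength conditions are only sufficient, and they lose logarithmic factors and powers of $\gamma$.

### 1.2 Our Contributions

- We prove existence, uniqueness and strong consistency of the DMF, with rates, when $\lambda_q/(\gamma n)\to\infty$. There is no logarithmic factor and no assumption on the condition number. Noncanonical links are covered, and the family may be misspecified.
- We show that this condition is sharp. The logistic DMF can be inconsistent with $\lambda_q$ of order $n^{3/2}$, although C1, C3 and C4 hold.
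- We exhibit a range $n\ll\lambda_q\lesssim\gamma n$ in which the deviance has a consistent stationary point that is not its global minimizer.

Our local analysis combines a penalty that removes the factorization ambiguity, as in [12, 17], with the leave-one-out method [1, 15]. The global analysis uses maximal-volume bases [3] and sign pattern counting [16, 19]. To our knowledge, the logarithm-free bound of Lemma A.4, the global comparison of Section A.1.5 and the counterexample are new.

### 1.3 Organization of the Paper

Section 2 defines the estimator. Section 3 states the consistency theorem and its converse, and Section 4 concludes. The proofs are in the appendix.

## 2 Deviance Matrix Factorization

Let $m=g^{-1}$ be defined on an open interval $\mathcal T$, and let $\mathcal V$ be a variance function that is positive on $m(\mathcal T)$. The half-deviance and the entry losses are

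$$L(x,\mu)=\int_\mu^x\frac{x-s}{\mathcal V(s)}\,ds\ge0,\qquad \ell_{ij}(t)=w_{ij}L(X_{ij},m(t)),$$

with $\ell_{ij}=+\infty$ outside $\mathcal T$. The DMF is

$$\hat\eta\in\operatorname*{argmin}_{\operatorname{rank}M\le q}\mathcal L(M),\qquad \mathcal L(M)=\sum_{i,j}\ell_{ij}(M_{ij}).\tag{1}$$

With $\theta'=m'/\mathcal V(m)$ we have $\ell_{ij}'=w_{ij}(m-X_{ij})\theta'$. The link is canonical when $\theta'$ is constant. Table 1 lists common choices for which $\ell_{ij}$ is convex.

**Table 1.** Families and links with convex deviance.

| Family | $\mathcal V(\mu)$ | Links |
|---|---|---|
| Gaussian | $1$ | identity |
| Poisson | $\mu$ | log, identity |
| Binomial | $\mu(1-\mu)$ | logit, probit, complementary log-log |
| Gamma | $\mu^2$ | inverse, log |
| Negative binomial | $\mu+\mu^2/\phi$ | canonical, log |

We write $A_i$ for the $i$th row of $A$, as a column vector. The norm $\|\cdot\|$ is spectral or Euclidean, $\|\cdot\|_F$ is Frobenius, $\|A\|_{\max}=\max|A_{ij}|$, and $\|A\|_{2,\infty}=\max_i\|A_i\|$.

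### 2.1 Identifiability

As in [18], the factors are identified through the SVD. Write $\eta=UDV^\top$ with $D=\operatorname{Diag}(d_1,\dots,d_q)$ and $d_1\ge\dots\ge d_q>0$, and put $\Lambda=UD$. Define $\hat U,\hat D,\hat V,\hat\Lambda$ from $\hat\eta$ in the same way. Set

$$\lambda_q=d_q^2,\qquad \kappa=\max\{\|U\|_{2,\infty},\|V\|_{2,\infty}\},\qquad \gamma=n\kappa^2\ge1 .$$

The coherence $\gamma$ is bounded when $p\asymp n$ and the factors are evenly spread. If the entries of $\eta$ are bounded, the identities $U=\eta VD^{-1}$ and $V=\eta^\top UD^{-1}$ give

$$\kappa\le C\sqrt n/d_q.\tag{2}$$

The rank $q$ is fixed and $n\to\infty$. The dimension $p\le n$, the matrix $\eta$ and the law of the data may depend on $n$. Constants $c,C>0$ do not.

## 3 Theoretical Guarantees

### 3.1 Strong Consistency of the DMF Estimator

**Theorem 3.1.** Let $\mu_{ij}=m(\eta_{ij})$, $e_{ij}=X_{ij}-\mu_{ij}$ and $\rho=(\gamma+\log n)^{1/2}$. Assume:

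- **D1.** $\lambda_q/(\gamma n)\to\infty$.
- **D2.** All $X_{ij}$ and $w_{ij}$ are independent, $\mathbb Ee_{ij}=0$, $0\le w_{ij}\le C$ and $\mathbb Ew_{ij}\ge c$. For some $\nu>4$, $\mathbb E|e_{ij}|^\nu+\mathbb EL(X_{ij},\mu_{ij})^\nu\le C$.
- **D3.** $m$ and $\theta'$ are continuously differentiable on $\mathcal T$, $m'\ne0$, and $t\mapsto L(x,m(t))$ is convex for every possible data value $x$.
- **D4.** The $\eta_{ij}$ lie in a fixed compact subset of $\mathcal T$.

Then, with probability tending to one, (1) has exactly one solution. It has rank $q$, and for some orthogonal matrices $O_1,O_2$,

$$\|\hat\eta-\eta\|_F\le C\sqrt n,\qquad \|\hat\eta-\eta\|_{\max}\le C\Big(\kappa\rho+\frac{\rho^2}{d_q}\Big)\to0,\tag{3}$$

$$\|\hat UO_1-U\|_F+\|\hat VO_2-V\|_F\le\frac{C\sqrt n}{d_q}\to0,\qquad \|\hat UO_1-U\|_{2,\infty}+\|\hat VO_2-V\|_{2,\infty}\le\frac{C\rho}{d_q}.\tag{4}$$

If also $d_k-d_{k+1}\ge cd_q$ for all $k<q$, then after a choice of column signs, (4) holds for $(\hat\Lambda-\Lambda)D^{-1}$ and $\hat V-V$.

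These conclusions hold almost surely for all large $n$ if $\nu>6$, or if the data matrices are the upper left corners of one infinite array.

**Corollary 3.2.** Under D2–D4, the conclusions of Theorem 3.1 hold in each of the following cases:

1. $\lambda_q/n^{3/2}\to\infty$, with no assumption on the coherence.
2. $\gamma$ is bounded and $\lambda_q/n\to\infty$.

The second case is immediate. The first follows from (2), which gives $\lambda_q/(\gamma n)\ge c\lambda_q^2/n^3$.

**Remark 3.1.** Condition D1 replaces C1. It is designed for the regime $p\asymp n$ of [18], but permits some designs with $\sqrt n\ll p\ll n$.

Condition D2 is stronger than the deterministic form of C2. It involves only means and moments, so the variance function may be wrong. Random weights allow entries to be missing independently, with observation probabilities bounded below.

Condition D3 adds convexity and, for noncanonical links, one derivative to C3. For a canonical link it asks only that $m$ be continuously differentiable with nonzero derivative. Condition D4 follows from C4 when $\mathcal T=\mathbb R$.

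### 3.2 Sharpness of the Strength Condition

**Theorem 3.3.** Let all weights equal one.

(a) Consider independent Bernoulli data with the logit link, $p=n$, $q=1$, and $\eta_{ij}=a1\{j\le k\}$ with $0<a\le1$. Here $\lambda_1=a^2nk$ and $\gamma=n/k$. There is an absolute constant $c_0>0$ such that, if

$$\lambda_1/n\to\infty\quad\text{and}\quad\lambda_1\le c_0\gamma n,$$

then almost surely, for all large $n$, no solution of (1) satisfies $\|\hat\eta-\eta\|_{\max}\le1$.

(b) Assume D2–D4, a canonical link, $\operatorname{Var}X_{ij}\ge c$ and $\lambda_q\le Cn$. There is $\epsilon>0$ such that, with probability tending to one, no solution of (1) satisfies both $\|\hat\eta-\eta\|_{\max}\le\epsilon$ and $\|\hat\eta-\eta\|_F\le\epsilon d_q$.

**Remark 3.2.** For diverging $\gamma=n/k\le\sqrt n$, part (a) with $a=\sqrt{c_0n}/k$ shows that D1 cannot be weakened to $\lambda_q\ge c_0\gamma n$. Taking instead $a=1$ and $k=\lfloor\sqrt{c_0n}\rfloor$ gives $\lambda_1\sim\sqrt{c_0}\,n^{3/2}$, so the first case of Corollary 3.2 is sharp as well.

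Now suppose $\gamma$ is bounded, the link is canonical, the weights equal one and the variances are bounded below. Applying (b) along subsequences shows that, under D2–D4,

$$\|\hat\eta-\eta\|_{\max}+\|\hat\eta-\eta\|_F/d_q\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\lambda_q/n\to\infty .$$

**Remark 3.3.** The failure in (a) is global. If $\gamma=o(\sqrt n)$, Proposition A.7 provides a stationary point satisfying (3) in the same example. A better fit is obtained by inflating one row of the left factor. That row can then be fitted almost perfectly on the columns without signal, which gains order $n$. The cost on the other columns is only of order $d_q/\kappa$, because the logistic loss grows linearly. Condition D1 says exactly that $d_q/\kappa\gg n$.

## 4 Conclusion

The unconstrained DMF is strongly consistent once $\lambda_q\gg\gamma n$, and no weaker condition on strength and coherence works for all convex deviances. When the loadings are concentrated, minimizing the deviance more thoroughly can give a worse estimate.

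Our results assume a fixed rank and independent errors. They concern the minimizer in (1), and make no claim that a particular algorithm finds it. A weaker condition than D1 may suffice for deviances of quadratic growth, such as the probit, or for very thin matrices.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

#### A.1.1 Preliminaries

Assume D2–D4, take $n$ large, and write

$$\sigma=d_q,\qquad Z_{ij}=1+|e_{ij}|+L(X_{ij},\mu_{ij}),\qquad G_{ij}=\ell_{ij}'(\eta_{ij}).$$

Note that $\mathbb EG_{ij}=0$. Fix $\beta\in(2/\nu,1/2)$, with $\beta>3/\nu$ if $\nu>6$. Put $\tau=n^\beta$ and $\mathcal E_n=\{\max Z_{ij}\le\tau\}$.

Then $\mathbb P(\mathcal E_n^c)\le Cn^{2-\beta\nu}\to0$, and this is summable if $\nu>6$. For one infinite array, $\sum_{i,j}\mathbb P(Z_{ij}>\max(i,j)^\beta)<\infty$. In both cases $\mathcal E_n$ occurs almost surely for all large $n$.

We say that a statement holds *typically* if the probability that $\mathcal E_n$ occurs and the statement fails is $O(n^{-2})$. By the Borel–Cantelli lemma, it suffices to prove that the conclusions hold typically. All $o(1)$ terms in Section A.1 are deterministic.

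Call an array $\xi$ *admissible* if each $\xi_{ij}$ is a centered function of $(X_{ij},w_{ij})$ with $|\xi_{ij}|\le CZ_{ij}$.

**Lemma A.1.** Let $\xi$ be admissible with variances at most $v^2$. Fix a row $i$ and a deterministic vector $a$. On $\mathcal E_n$, outside an event of probability $O(n^{-10})$,

$$\|\xi\|\le C\big(v\sqrt n+\tau\sqrt{\log n}\big),\qquad \Big|\sum_ja_j\xi_{ij}\Big|\le C\big(v\|a\|\sqrt{\log n}+\tau\|a\|_\infty\log n\big).$$

The second bound uses only the part of $\mathcal E_n$ that concerns row $i$. It holds equally for columns.

*Proof.* On $\mathcal E_n$ we may replace $\xi_{ij}$ by $\xi_{ij}1\{Z_{ij}\le\tau\}$. Its mean is $O(\tau^{1-\nu})=O(n^{-3/2})$, which is negligible in both bounds. After recentering, the second bound is Bernstein's inequality.

The first follows from [5, Corollary 3.12 and Remark 3.13]. If $Y$ is $n\times p$ with independent centered entries, bounded by $b$ and with variances at most $v^2$, then $\mathbb P(\|Y\|>Cv\sqrt n+t)\le2n\exp\{-t^2/(Cb^2)\}$. ∎

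Let $\psi(t)=\min(t^2,|t|)$.

**Lemma A.2.** There are $t_0>0$ and functions $W_{ij}\in[0,1]$ of $(X_{ij},w_{ij})$, with $\mathbb EW_{ij}\ge c$, such that for $|s-\eta_{ij}|\le t_0$ and all real $t$,

$$\ell_{ij}(s)+|\ell'_{ij}(s)|+\ell''_{ij}(s)\le CZ_{ij},\qquad \ell''_{ij}(s)\ge W_{ij},$$

$$\ell_{ij}(s+t)-\ell_{ij}(s)\ge\ell'_{ij}(s)\,t+W_{ij}\psi(t).\tag{5}$$

*Proof.* We have $\ell_{ij}''=w_{ij}\{m'\theta'+(m-X_{ij})\theta''\}$. The upper bounds follow from this and the formula for $\ell'_{ij}$. Also $\mathbb E\ell''_{ij}(\eta_{ij})\ge c$, since $m'\theta'>0$.

Let $W^*\ge0$ be the minimum of $\ell_{ij}''$ within distance $2t_0$ of $\eta_{ij}$. By uniform continuity, $\mathbb EW^*\ge c/2$ for small $t_0\le1$. Since $\mathbb EW^{*2}\le C$, there is a constant $K\ge1$ with $\mathbb E\min(W^*,K)\ge c/4$.

The remainder $\ell_{ij}(s+t)-\ell_{ij}(s)-\ell'_{ij}(s)t$ is at least $W^*t^2/2$ for $|t|\le t_0$. By convexity it is at least $W^*t_0|t|/2$ for $|t|>t_0$. Take $W_{ij}=t_0\min(W^*,K)/(2K)$. ∎

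By Lemma A.1, typically

$$\|G\|+\|Z-\mathbb EZ\|+\|W-\mathbb EW\|\le C\sqrt n.\tag{6}$$

Hence every row and column of $Z$ has norm at most $C\sqrt n$, and for all index sets $I,J$,

$$\sum_{I\times J}Z_{ij}\le C|I||J|+C\sqrt{n|I||J|}.\tag{7}$$

#### A.1.2 Sketch of the proof

Define the clipped size of a matrix by

$$\delta(H)^2=\sum_{i,j}\min(H_{ij}^2,1).$$

We first show that every rank-$q$ fit at least as good as $\eta$ is within clipped distance $C\sqrt n$ of $\eta$. Next we construct a stationary point $M^\circ$ satisfying (3). Finally we show that every other localized fit has larger deviance than $M^\circ$. Only the last part needs the full strength of D1.

#### A.1.3 Localization

**Lemma A.3.** Let $H$ have rank at most $r$, and let $h\ge1$ be an integer. One can delete at most $rh$ rows and at most $\delta(H)^2/h$ columns so that all remaining entries have absolute value at most $r$.

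*Proof.* Repeat the following $h$ times: among the rows still present, choose a basis of their span with maximal volume, and delete it. By Cramer's rule, a surviving row is a linear combination of each of these $h$ bases, with coefficients in $[-1,1]$.

Suppose a surviving row has an entry of absolute value greater than $r$ in column $j$. Then each basis contains a row whose $j$th entry has absolute value greater than one. The bases are disjoint, so column $j$ contributes at least $h$ to $\delta(H)^2$. Delete all such columns. ∎

**Lemma A.4.** Fix $r$, $R\ge r$ and $\epsilon>0$. Let $\xi$ be admissible, and let $\phi(t)$ be one of

$$t1\{|t|\le R\},\qquad t^21\{|t|\le R\},\qquad 1\{t>R\},\qquad 1\{t<-R\}.$$

Typically, for all $H$ of rank at most $r$,

$$\Big|\sum_{i,j}\xi_{ij}\phi(H_{ij})\Big|\le\epsilon\,\delta(H)^2+C_\epsilon n.$$

*Proof.* Write $\delta=\delta(H)$ and $n_k=2^{-k}n$. We use the levels $k\ge0$ with $n_k>\sqrt n$.

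**1) A partition.** Suppose we have an index rectangle with sides at most $n_k$, starting with the whole matrix at $k=0$. Apply Lemma A.3 with $h=\lfloor n_k/(2r)\rfloor$. The surviving rows split into two rectangles:

- a *light* rectangle, on which $|H_{ij}|\le r$;
- a *heavy* rectangle, one side of which has length $l\le4r\delta^2/n_k$.

Apply the transposed lemma to the at most $n_{k+1}$ deleted rows. This gives a second light rectangle and a second heavy rectangle, and leaves a rectangle with sides at most $n_{k+1}$, on which we continue. The final rectangle has sides at most $\sqrt n$, so it contributes at most $Cn$ by (7).

**2) Events that do not depend on $H$.** Let $b_k=K2^{2k/5}$, where $K\ge1$ is chosen below. At level $k$ write $\xi=\xi'+\xi''$, where $\xi'_{ij}$ is the centered version of $\xi_{ij}1\{Z_{ij}\le b_k\}$. Then

$$|\xi'_{ij}|\le Cb_k,\qquad \mathbb E(\xi''_{ij})^2\le Cb_k^{-2},\qquad \mathbb E|\xi''_{ij}|\le Cb_k^{-3}.$$

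Typically the following hold at every level.

(i) $\|\xi''\|\le C(\sqrt n/b_k+\tau\sqrt{\log n})$.

(ii) Every row and column sum of $(|\xi''_{ij}|)$ is at most $C(n/b_k^3+\sqrt{n\log n}/b_k+\tau\log n)$.

(iii) Every submatrix of $\xi'$ with sides at most $n_k$ has norm at most $Cb_k\sqrt{n_k(k+1)}$.

(iv) On every rectangle with sides at most $n_k$, one of them of length $l\ge1$,

$$\Big|\sum\xi'_{ij}\pi_{ij}\Big|\le Cb_k\sqrt{ln_k}\,\sqrt{n_k(k+\log(l+1))}$$

for every pattern $\pi_{ij}=1\{H_{ij}>s\}$ or $\pi_{ij}=1\{H_{ij}\ge s\}$ with $s\in\mathbb R$ and $\operatorname{rank}H\le r$.

Items (i) and (ii) follow from Lemma A.1. There are at most $\exp\{Cn_k(k+1)\}$ rectangles with sides at most $n_k$. So (iii) follows from Hoeffding's inequality and a union bound over rectangles and $1/4$-nets of the two unit spheres.

For (iv) we use Warren's bound [19], in the form given in [2]: $N$ polynomials of degree at most $d$ in $v\le N$ variables have at most $(8edN/v)^v$ sign patterns in $\{-,0,+\}^N$. On an $l'\times l$ rectangle, the entries $H_{ij}-s$ are $l'l$ quadratic polynomials in $v=(r+1)(l'+l)$ variables. There are therefore at most $\exp\{Cn_k\log(l+1)\}$ patterns; if $l'l<v$, the trivial bound $3^{l'l}$ gives the same estimate. Hoeffding's inequality and a union bound give (iv).

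The total failure probability in (iii) and (iv) is at most $Cn^2e^{-\sqrt n}$.

**3) Summation.** On a light rectangle, $(\phi(H_{ij}))$ is $H$, its entrywise square, or zero. It has rank at most $r^2$ and Frobenius norm at most $C\delta$. By (i) and (iii), all light rectangles together contribute at most

$$C\delta\sum_k\Big(b_k\sqrt{n_k(k+1)}+\sqrt n/b_k+\tau\sqrt{\log n}\Big)\le CK\delta\sqrt n .$$

The function $\phi$ has bounded variation, so it is a constant plus a mixture of threshold indicators with finite total mass. On a heavy rectangle, $ln_k\le4r\delta^2$ and $\log(l+1)\le C\{k+\log(2+\delta^2/n)\}$. By (iv), the $\xi'$ parts of the heavy rectangles contribute at most $CK\delta\sqrt{n\log(2+\delta^2/n)}$ in total. By (ii), their $\xi''$ parts contribute at most

$$C\delta^2\sum_k\frac{n/b_k^3+\sqrt{n\log n}/b_k+\tau\log n}{n_k}\le\big(CK^{-3}+o(1)\big)\delta^2 .$$

Choose $K$ so that the last bound is at most $\epsilon\delta^2/2$. The remaining terms are at most $\epsilon\delta^2/2+C_\epsilon n$. ∎

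**Proposition A.5.** Under D2–D4, typically every $M$ with $\operatorname{rank}M\le q$ and $\mathcal L(M)\le\mathcal L(\eta)$ satisfies $\delta(M-\eta)^2\le Cn$.

*Proof.* Let $f_{ij}(t)=\ell_{ij}(\eta_{ij}+t)-\ell_{ij}(\eta_{ij})$. Then $f_{ij}\ge-C_1Z_{ij}$ for a constant $C_1$. For $R\ge2q$ put

$$Y_{ij}^\pm=R(W_{ij}\pm G_{ij})_+-C_1Z_{ij}.$$

Since $\mathbb E(W_{ij}\pm G_{ij})_+\ge\mathbb EW_{ij}\ge c$, we can fix $R$ so that $\mathbb EY^\pm_{ij}\ge1$. Combining (5) with $f_{ij}\ge-C_1Z_{ij}$ gives

$$f_{ij}(t)\ge\big(G_{ij}t+R^{-1}W_{ij}t^2\big)1\{|t|\le R\}+Y^+_{ij}1\{t>R\}+Y^-_{ij}1\{t<-R\}.$$

For fixed $t$, the right side has mean at least $c\min(t^2,1)$. Apply Lemma A.4, with $r=2q$ and small $\epsilon$, to the four centered coefficient arrays. This yields

$$\mathcal L(M)-\mathcal L(\eta)\ge(c/2)\,\delta(M-\eta)^2-Cn .\qquad∎$$

#### A.1.4 The first order conditions

For a pair $z=(A,B)\in\mathbb R^{n\times q}\times\mathbb R^{p\times q}$, write $\|z\|^2=\|A\|_F^2+\|B\|_F^2$ and $T(z)=AV^\top+UB^\top$.

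**Lemma A.6.** Suppose $\gamma=o(\sqrt n)$, that is, $\sqrt n\kappa^2\to0$. Typically, $\sum_jW_{ij}V_jV_j^\top\succeq cI_q$ for all $i$, $\sum_iW_{ij}U_iU_i^\top\succeq cI_q$ for all $j$, and

$$\sum_{i,j}W_{ij}T(z)_{ij}^2\ge c\|T(z)\|_F^2-o(1)\|z\|^2\quad\text{for all }z.\tag{8}$$

*Proof.* Put $\bar W=W-\mathbb EW$. By Hoeffding's inequality, all the matrices $\sum_j\bar W_{ij}V_jV_j^\top$ and $\sum_i\bar W_{ij}U_iU_i^\top$ have norm $O(\kappa\sqrt{\log n})=o(1)$. This proves the first two claims, and it controls the two squared terms in $\sum\bar W_{ij}T(z)_{ij}^2$. The cross term is twice

$$\sum_{k,l\le q}\sum_{i,j}\bar W_{ij}(A_{ik}U_{il})(V_{jk}B_{jl}).$$

Its absolute value is at most $C\kappa^2\|\bar W\|\|z\|^2=o(1)\|z\|^2$ by (6). ∎

**Proposition A.7.** Assume D2–D4, $\lambda_q/n\to\infty$ and $\gamma=o(\sqrt n)$. Typically there is a matrix $M^\circ=\tilde UD\tilde V^\top$ that satisfies (3) in place of $\hat\eta$, has $\mathcal L(M^\circ)\le\mathcal L(\eta)$, and obeys

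$$\|\tilde U-U\|_F+\|\tilde V-V\|_F\le C\sqrt n/\sigma,\qquad \|\tilde U-U\|_{2,\infty}+\|\tilde V-V\|_{2,\infty}\le C\rho/\sigma.\tag{9}$$

Its gradient $G^\circ=\nabla\mathcal L(M^\circ)$ satisfies

$$G^\circ\tilde V=0,\qquad \tilde U^\top G^\circ=0,\qquad \|G^\circ\|\le C\sqrt n.\tag{10}$$

*Proof.* Put $U_z=U+AD^{-1}$, $V_z=V+BD^{-1}$ and

$$M(z)=U_zDV_z^\top=\eta+T(z)+AD^{-1}B^\top,$$

$$\Pi(z)=U^\top A-B^\top V,\qquad \Phi(z)=\mathcal L(M(z))+\tfrac12\|\Pi(z)\|_F^2 .$$

Let $z^\circ=(A^\circ,B^\circ)$ minimize $\Phi$ over the compact convex set

$$\mathcal D=\{z:\ \|z\|\le K_1\sqrt n,\ \|A\|_{2,\infty}\le K_2\rho,\ \|B\|_{2,\infty}\le K_2\rho\}.$$

The constants $K_1\ge1$ and $K_2$ are chosen below. In this proof $c$ and $C$ do not depend on them, although the $o(1)$ terms may. On $\mathcal D$,

$$|M(z)_{ij}-\eta_{ij}|\le\|A_i\|\|V_j\|+\|U_i\|\|B_j\|+\|A_i\|\|B_j\|/\sigma\le2K_2\kappa\rho+K_2^2\rho^2/\sigma=o(1).\tag{11}$$

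**1) Strong convexity.** For nonnegative vectors $a,b$, (6) shows that the matrix $(Z_{ij}a_ib_j)$ has norm at most $C\|a\|\|b\|+C\sqrt n\|a\|_\infty\|b\|_\infty$.

Let $G(z)=\nabla\mathcal L(M(z))$. By Lemma A.2 and (11), $|G(z)_{ij}-G_{ij}|$ is dominated by a constant times a sum of three such matrices. Hence $\|G(z)\|\le CK_1\sqrt n$ on $\mathcal D$.

The second derivative of $\Phi$ in a direction $\dot z=(\dot A,\dot B)$ is

$$\sum_{i,j}\ell_{ij}''(M(z)_{ij})\,(\dot AV_z^\top+U_z\dot B^\top)_{ij}^2+2\langle G(z),\dot AD^{-1}\dot B^\top\rangle+\|\Pi(\dot z)\|_F^2 .$$

The middle term is $o(1)\|\dot z\|^2$, since $\sqrt n/\sigma\to0$. For the same reason, $\dot AV_z^\top+U_z\dot B^\top$ is within $o(1)\|\dot z\|$ of $T(\dot z)$ in Frobenius norm. Now use $\ell_{ij}''\ge W_{ij}$, $W_{ij}\le1$, (8), and the identity

$$\|T(\dot z)\|_F^2+\|\Pi(\dot z)\|_F^2=\|\dot z\|^2+\|U^\top\dot A\|_F^2+\|V^\top\dot B\|_F^2 .$$

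The second derivative is therefore at least $c\|\dot z\|^2$. With the optimality of $z^\circ$, this gives

$$c\|z-z^\circ\|^2\le\langle\nabla\Phi(z),z-z^\circ\rangle\quad\text{for all }z\in\mathcal D.\tag{12}$$

**2) The norm constraint is inactive.** Taking $z=0$ in (12) gives $\|z^\circ\|\le C\|(GV,G^\top U)\|\le C\sqrt n$. Fix $K_1$ larger than this constant.

**3) The row constraints are inactive.** Fix $i$ and let $\Phi_i(z)=\sum_j\ell_{ij}(M(z)_{ij})$. Let $z^{(i)}$ minimize $\Phi-\Phi_i$ over $\mathcal D\cap\{A_i=0\}$, chosen measurably from the data outside row $i$. Let $z'$ be $z^\circ$ with $A_i^\circ$ replaced by zero.

The point $z'$ is feasible for this problem, so $\langle\nabla(\Phi-\Phi_i)(z^{(i)}),z^{(i)}-z'\rangle\le0$. Insert this in (12) with $z=z^{(i)}$, and use $\|z'-z^\circ\|=\|A_i^\circ\|\le\|z^{(i)}-z^\circ\|$. We obtain

$$c\|A_i^\circ\|\le\|\nabla\Phi_i(z^{(i)})\|+\|\nabla_{A_i}(\Phi-\Phi_i)(z^{(i)})\|.\tag{13}$$

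The last term comes only from the penalty. It is at most $2K_1\kappa\sqrt n=2K_1\sqrt\gamma$.

Put $\zeta_j=\ell_{ij}'(\eta_{ij}+U_i^\top B_j^{(i)})$. The $B$ component of $\nabla\Phi_i(z^{(i)})$ has rows $\zeta_jU_i$, so its norm is at most $C\kappa\sqrt n$. The only other nonzero component is $\sum_j\zeta_j(V_{z^{(i)}})_j$.

Condition on the data outside row $i$. The $\zeta_j$ are then independent, with $|\zeta_j|\le CZ_{ij}$ and means of size at most $C|U_i^\top B_j^{(i)}|$. The mean of the sum therefore has norm at most $CK_1\sqrt\gamma$. By Lemma A.1, its fluctuation is at most

$$C\sqrt{\log n}+C\tau(\kappa+K_2\rho/\sigma)\log n\le C\sqrt{\log n}+o(\rho).$$

Thus (13) gives $\|A_i^\circ\|\le CK_1\rho+o(\rho)$. The rows of $B^\circ$ are treated in the same way. After a union bound, a large enough $K_2$ places $z^\circ$ in the interior of $\mathcal D$.

**4) The penalty vanishes.** Set $\tilde U=U_{z^\circ}$, $\tilde V=V_{z^\circ}$, $M^\circ=M(z^\circ)$ and $\Pi=\Pi(z^\circ)$. The equation $\nabla\Phi(z^\circ)=0$ reads

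$$G^\circ\tilde V=-U\Pi,\qquad \tilde U^\top G^\circ=\Pi V^\top .$$

Hence $\tilde U^\top U\Pi+\Pi V^\top\tilde V=0$. Both $\tilde U^\top U$ and $V^\top\tilde V$ equal $I_q+o(1)$, so $\Pi=0$. This proves (10). The other claims follow from $z^\circ\in\mathcal D$, (11) and $\Phi(z^\circ)\le\Phi(0)$. ∎

#### A.1.5 Global optimality

Now assume D1, which says that $\varepsilon:=n\kappa/\sigma\to0$. By $\kappa\ge n^{-1/2}$ and (2),

$$\sqrt n/\sigma\le\varepsilon,\qquad \sqrt n\,\kappa^2\le C\varepsilon.\tag{14}$$

So Lemma A.6 and Proposition A.7 apply. We need one more event. Typically, for all $i$,

$$\sum_jZ_{ij}\|V_j\|\,1\{Z_{ij}\|V_j\|>\kappa/\varepsilon\}=o(1/\kappa),\tag{15}$$

and likewise for all columns, with $U$ in place of $V$. Indeed, the mean is at most $(\varepsilon/\kappa)\sum_j\|V_j\|^2\,\mathbb EZ_{ij}^2\le C\varepsilon/\kappa$. By Lemma A.1 and (14), the fluctuation is at most $C(\sqrt{\log n}+\tau\kappa\log n)=o(1/\kappa)$.

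The rest of the argument is deterministic. Let $\operatorname{rank}M\le q$ and $\mathcal L(M)\le\mathcal L(M^\circ)$, and put $H=M-M^\circ$. We show that $H=0$. By Propositions A.5 and A.7, $\delta(H)^2\le Cn$.

**1) Coordinates for $M$.** Apply Lemma A.3 with $r=2q$ and $h=\lceil\sqrt n\rceil$. This gives row and column sets $I,J$, each omitting at most $C\sqrt n$ indices, such that $|H_{ij}|\le2q$ on $I\times J$. In particular $\|H_{IJ}\|_F\le C\sqrt n$. By (9) and (14), the submatrices $U_{I^c},\tilde U_{I^c},V_{J^c},\tilde V_{J^c}$ have Frobenius norm $o(1)$.

Let $P$ and $Q$ be the Moore–Penrose left inverses of $\tilde U_I$ and $\tilde V_J$. Their norms are $1+o(1)$. Put $F=PH_{IJ}Q^\top$. Since $\|F\|=o(\sigma)$, the matrix $PM_{IJ}Q^\top=D+F$ is invertible. Because $M$ has rank at most $q$,

$$M=(M_{\cdot J}Q^\top)(D+F)^{-1}(PM_{I\cdot}).$$

Define

$$A=H_{\cdot J}Q^\top,\qquad B^\top=(I_q+FD^{-1})^{-1}(PH_{I\cdot}-F\tilde V^\top).$$

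Then $M=(\tilde UD+A)(\tilde V+BD^{-1})^\top$, that is,

$$H=A\tilde V^\top+\tilde UB^\top+AD^{-1}B^\top.\tag{16}$$

Let $z'$ be $(A,B)$ with the rows outside $I$ and $J$ set to zero. The definitions of $A$ and $B$ give

$$\|z'\|\le C\|H_{IJ}\|_F\le C\sqrt n.\tag{17}$$

The other rows of $A$ and $B$ may be arbitrarily large. With $\Psi(s)=\min(s^2,s/\kappa)$, put

$$S=\|z'\|^2+\sum_{i\notin I}\Psi(\|A_i\|)+\sum_{j\notin J}\Psi(\|B_j\|).$$

**2) The curvature term.** Let $H'$ equal $H$ on $I\times J$ and zero elsewhere. By (9), (16) and (17), $\|H'-T(z')\|_F=o(1)\|z'\|$. Then (17) gives $\|T(z')\|_F\ge c\|z'\|$. The entries of $H'$ are bounded, so (8) yields

$$\sum_{I\times J}W_{ij}\psi(H_{ij})\ge c\|z'\|^2 .$$

For $i\notin I$ and $j\in J$, write

$$H_{ij}=A_i^\top(V_j+y_j)+b_{ij},\qquad y_j=\tilde V_j-V_j+D^{-1}B_j,\qquad b_{ij}=\tilde U_i^\top B_j .$$

These quantities satisfy

$$\sum_{j\in J}\|y_j\|^2\le Cn/\sigma^2,\qquad \sum_{I^c\times J}b_{ij}^2=o(1)\|z'\|^2.\tag{18}$$

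Since $\psi(3t)\le9\psi(t)$,

$$\psi(H_{ij})\ge\tfrac19\psi(A_i^\top V_j)-\psi(A_i^\top y_j)-b_{ij}^2 .$$

Lemma A.6, $\|V_{J^c}\|_F=o(1)$ and $|A_i^\top V_j|\le\kappa\|A_i\|$ give $\sum_{j\in J}W_{ij}\psi(A_i^\top V_j)\ge c\Psi(\|A_i\|)$. By (18) and the Cauchy–Schwarz inequality,

$$\sum_{j\in J}\psi(A_i^\top y_j)\le C\min\Big(\frac{n\|A_i\|^2}{\sigma^2},\frac{n\|A_i\|}{\sigma}\Big)\le C\varepsilon\,\Psi(\|A_i\|).$$

The block $I\times J^c$ is symmetric. Adding the three blocks gives

$$\sum_{(i,j)\notin I^c\times J^c}W_{ij}\psi(H_{ij})\ge cS.\tag{19}$$

**3) Few rows are large.** For $i\notin I$, let $a_i$ be $A_i$ shrunk to length $\min(\|A_i\|,1/\kappa)$. The function $\chi(t)=\min(t^2,1)$ increases with $|t|$ and satisfies $\chi(s+t)\le2\chi(s)+2t^2$. Hence, for $j\in J$,

$$(a_i^\top V_j)^2=\chi(a_i^\top V_j)\le4\chi(H_{ij})+4b_{ij}^2+2(a_i^\top y_j)^2 .$$

Summing and using (18) gives $\sum_{i\notin I}\|a_i\|^2\le Cn$.

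Let $I_*=\{i\notin I:\|A_i\|>1/\kappa\}$, and let $A^s$ be $A$ with the rows in $I_*$ set to zero. Then

$$|I_*|\le\kappa^2\min(S,Cn),\qquad \sum_{i\in I_*}\|A_i\|\le\kappa S,\qquad \|A^s\|_F^2\le\min(S,Cn).\tag{20}$$

Define $J_*$ and $B^s$ in the same way. They obey the same bounds.

**4) Comparison of deviances.** Outside $I_*\times J_*$, apply (5) at $s=M_{ij}^\circ$. On $I_*\times J_*$, use $\ell_{ij}(M_{ij})-\ell_{ij}(M^\circ_{ij})\ge-CZ_{ij}$. By (10), $\langle G^\circ,A\tilde V^\top+\tilde UB^\top\rangle=0$. Therefore (16) and (19) give

$$\mathcal L(M)-\mathcal L(M^\circ)\ge cS-\mathcal R_1-C\mathcal R_2-C\mathcal R_3,$$

where

$$\mathcal R_1=\Big|\sum_{(i,j)\notin I_*\times J_*}G^\circ_{ij}A_i^\top D^{-1}B_j\Big|,\qquad \mathcal R_2=\sum_{I_*\times J_*}Z_{ij},$$

$$\mathcal R_3=\sum_{I_*\times J_*}Z_{ij}\big(\|A_i\|\|\tilde V_j\|+\|\tilde U_i\|\|B_j\|\big).$$

By (10) and (20),

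$$\mathcal R_1\le\frac{C\sqrt n}{\sigma}\Big(\|A^s\|_F\|B^s\|_F+\|A-A^s\|_F\|B^s\|_F+\|A^s\|_F\|B-B^s\|_F\Big)\le\frac{C\sqrt n}{\sigma}\big(S+\kappa\sqrt n\,S\big)\le C\varepsilon S .$$

By (7), (14) and (20),

$$\mathcal R_2\le C(n\kappa^4+\sqrt n\kappa^2)S=o(1)S .$$

For every $i$, (9), (14), (15) and (20) give

$$\sum_{j\in J_*}Z_{ij}\|\tilde V_j\|\le\frac{\kappa|J_*|}{\varepsilon}+o(1/\kappa)+C\sqrt n\,\|\tilde V-V\|_F\le\frac{C\varepsilon}{\kappa}+o(1/\kappa)=o(1/\kappa).$$

The same holds for columns, so (20) gives $\mathcal R_3=o(1)S$.

We conclude that $0\ge(c-o(1))S$, uniformly in $M$. Thus $S=0$ and $H=0$. Hence $M^\circ$ is the unique solution of (1), and (3) holds.

#### A.1.6 Convergence of the factors

By (9), $\tilde U^\top\tilde U=I_q+O(\sqrt n/\sigma)$, and likewise for $\tilde V$. So $\hat\eta$ has rank $q$, and $\hat UO_1=\tilde U(\tilde U^\top\tilde U)^{-1/2}$ for an orthogonal matrix $O_1$. The same holds for $\hat V$. Now (4) follows from (9) and $\kappa\sqrt n\le\rho$.

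Under the gap condition, Weyl's and Wedin's inequalities and (3) give, after a choice of signs,

$$\|\hat DD^{-1}-I_q\|+\|\hat U-U\|_F+\|\hat V-V\|_F\le C\sqrt n/\sigma .$$

Thus $O_1$, $O_2$ and $\hat DD^{-1}$ are all within $C\sqrt n/\sigma$ of the identity. Interchanging them with the identity changes each row by at most $C(\kappa+\rho/\sigma)\sqrt n/\sigma\le C\rho/\sigma$. Since $(\hat\Lambda-\Lambda)D^{-1}=\hat U\hat DD^{-1}-U$, the proof is complete. ∎

### A.2 Proof of Theorem 3.3

**Part (a).** The hypotheses say that $a^2k\to\infty$ and $a^2k^2\le c_0n$. Hence $k=o(n)$ and $\sqrt k\,d_1\le\sqrt{c_0}\,n$.

Let $Y=(2X_{ij}-1)_{i\le n,\,j>k}$, a matrix of independent fair signs. Almost surely, for large $n$, the conclusion of Proposition A.5 holds, $\|Y\|\le C\sqrt n$, and $\|Y^\top\mathbf 1\|^2/n=(1+o(1))n$. The last statement follows from a fourth moment bound for a sum of $n-k$ independent variables with mean one. For $j>k$,

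$$\ell_{ij}(t)=\log(1+e^{-Y_{ij}t})=\log2-Y_{ij}t/2+\log\cosh(t/2).$$

We use $\log\cosh(t/2)\le t^2/8$ for all $t$, and $\log\cosh(t/2)\ge0.12\,t^2$ for $|t|\le1$.

Suppose that $M=uv^\top$, with $\|u\|=1$, solves (1) and satisfies $\|M-\eta\|_{\max}\le1$. Proposition A.5 gives $\|M-\eta\|_F\le C\sqrt n=o(d_1)$. Hence $\|v\|\le2d_1$ and, after a sign change, $\|u-n^{-1/2}\mathbf 1\|\to0$. It follows that $\|Y^\top u\|^2=(1+o(1))n$.

Put $\mathcal L_0=n(n-k)\log2$. The loss of $M$ on the columns $j>k$ is at least

$$\mathcal L_0+\sum_{j>k}\Big(0.12\,v_j^2-\tfrac12v_j(Y^\top u)_j\Big)\ge\mathcal L_0-\frac{\|Y^\top u\|^2}{1.92}\ge\mathcal L_0-0.53\,n .$$

Fix $b>0$ and $\epsilon\in(0,1)$. Form a new rank-one matrix by replacing $u_1$ with $b/\epsilon$, and $v_j$ with $\epsilon Y_{1j}$ for $j>k$.

On the columns $j>k$, row 1 now has loss at most $ne^{-b}$. The other rows have total loss at most

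$$(n-1)(n-k)\log2+\tfrac12\epsilon\sqrt n\,\|Y\|+n\epsilon^2/8 .$$

On the columns $j\le k$ only row 1 has changed, and its loss increases by at most

$$k\log2+(b/\epsilon)\sqrt k\,\|v\|\le o(n)+2(b/\epsilon)\sqrt{c_0}\,n .$$

The total change in deviance is therefore at most

$$n\Big(0.53-\log2+e^{-b}+C\epsilon+2(b/\epsilon)\sqrt{c_0}+o(1)\Big).$$

Since $\log2>0.69$, this is negative if we choose $b$ large, $\epsilon$ small, and then $c_0$ small. This contradicts the optimality of $M$.

**Part (b).** Let $E=(e_{ij})$. By Lemma A.1, $\|E\|\le C\sqrt n$ with probability tending to one. The rows of $EV$ are independent, and their norms have second moments at least $c$ and fourth moments at most $C$. By Chebyshev's inequality, $\|EV\|_F\ge c\sqrt n$ with probability tending to one.

Suppose a solution $\hat\eta$ satisfies both bounds, with $\epsilon$ small. It then has rank $q$ and entries in a compact subset of $\mathcal T$. By Wedin's inequality, $\|\hat VO-V\|_F\le C\epsilon$ for some orthogonal $O$.

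Every perturbation $\hat\eta+A\hat V^\top$ has rank at most $q$. Since the link is canonical, stationarity gives $(m(\hat\eta)-X)\hat V=0$. Consequently

$$(c-C\epsilon)\sqrt n\le\|E\hat V\|_F=\|(m(\hat\eta)-m(\eta))\hat V\|_F\le C\|\hat\eta-\eta\|_F\le C\epsilon\sqrt n .$$

This is impossible for small $\epsilon$. ∎
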